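# Random Momentum Accelerates the Linear Rate of Stochastic ADMM for Nonconvex and Nonsmooth Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly constrained problems with a nonconvex finite-sum loss and a nonsmooth regularizer are often solved by the stochastic alternating direction method of multipliers (ADMM). Zeng, Wang, Bai and Shen gave an almost sure linear rate for a momentum variant when the Kurdyka–Łojasiewicz (KL) exponent is at most $1/2$, but their result shows no gain from momentum. Under such an inequality, the best general first-order bound is $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$ component gradients, where $n$ is the number of components and $\kappa$ is the condition number. We propose an ADMM whose momentum has random length. For semialgebraic, and more generally definable, problems we prove that it almost surely needs only
$$O\Big(\big(n+\min\{(n\kappa)^{2/3},\ n\sqrt\kappa\log 2\kappa\}\big)\log(1/\epsilon)\Big)$$
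component gradients as $\epsilon\to0$, with an absolute hidden constant. The limit need not be isolated or locally minimal, and no local convexity, second derivatives or strict complementarity are assumed. Finite length and the usual rates for the other KL exponents hold on every sample path.

## I. Introduction

Many structured learning models take the form
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$
where the $f_i$ are smooth and possibly nonconvex, and $g$ is proper, closed and convex. One example is classification with the sigmoid loss $f_i(x)=1/(1+\exp(b_ia_i^Tx))$ and a fused Lasso penalty $\|Ax\|_1$, where $A$ takes differences of consecutive coordinates. Setting $y=Ax$ gives (1).

### A. Related work

ADMM updates $y$, $x$ and a multiplier $\lambda$ in turn, using the augmented Lagrangian
$$\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2 .$$
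Variance-reduced versions attain an $O(1/T)$ stationarity rate [2], [3].

Zeng, Wang, Bai and Shen [1] added Katyusha momentum to obtain ASVRG-ADMM. Their main theorem gives, almost surely, finite termination, R-linear convergence or a sublinear rate, according to the KL exponent. It rests on a finite-length lemma for semialgebraic $f$ and $g$. They leave a theoretical improvement of the rate as future work.

Other linear rates for nonconvex ADMM appear in [4], in [5] under an error bound, and in [6] for deterministic ADMM under subtransversality. These works do not establish an accelerated contraction factor. Zhang [7] showed that a KL inequality in expectation, used in some stochastic analyses, can fail. We use only the pointwise inequality.

Explicit rates are known under the Polyak–Łojasiewicz (PL) inequality, the global smooth form of exponent $1/2$. PAGE [8] needs $O((n+\sqrt n\kappa)\log(1/\epsilon))$ gradients. This matches a lower bound for mean-square smooth sums [9], and for $n=1$ the dependence on $\kappa$ cannot be improved uniformly over PL functions [10].

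Acceleration has therefore required more structure. Examples are higher smoothness, which makes the minimizers a manifold [11], geometric conditions around such a manifold [12], and quasar-convexity [13]–[15]. Newton-type methods can be superlinear under error bounds, but use second-order information [16].

This leaves two questions.

**Q1.** Can momentum provably improve the linear rate for (1) in the semialgebraic KL setting of [1]?

**Q2.** Can the gain be combined with variance reduction, so as to improve on $n+\sqrt n\kappa$?

**Table I.** Component gradients per unit of $\log(1/\epsilon)$.

| Algorithm | Setting | Cost |
|---|---|---|
| ASVRG-ADMM [1] | (1), semialgebraic, local KL | unspecified |
| ADMM variants [4]–[6] | KL or error bound | unspecified |
| PAGE [8] | smooth, global PL | $n+\sqrt n\kappa$ |
| Heavy ball [11] | PL, higher smoothness | $n\sqrt\kappa$ (asymptotic) |
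| **RM-ADMM (this paper)** | (1), definable, local KL | $n+\min\{(n\kappa)^{2/3},n\sqrt\kappa\log2\kappa\}$ (asymptotic) |

### B. Contributions

**(C1)** We propose random momentum ADMM (RM-ADMM). For this method, finite length and the three rates in the main theorem of [1] hold on every sample path that has a KL cluster point (Theorem 1).

**(C2)** We answer Q1 and Q2 with the last row of Table I (Theorem 2). Since $(n\kappa)^{2/3}=n^{1/3}(\sqrt n\kappa)^{2/3}$, this cost is never of larger order than $n+\sqrt n\kappa$. It is of smaller order whenever $\kappa\gg\sqrt n$.

**(C3)** We replace convexity by an approximate Euler identity at the method's own random limit. A Borel–Cantelli argument makes this identity usable without any regularity of the critical set.

The result concerns a modified algorithm, which uses function values, one factorization of $A$ and an estimate of $\kappa$. As in [1], it is asymptotic, and the length of the initial phase is not bounded. It is thus consistent with [9], [10], whose hard instances depend on $\epsilon$.

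Several tools are borrowed. Exponentially distributed extrapolation comes from continuized acceleration [17], [14] and random scaling [18]. Moreau envelopes are used for stochastic models in [19] and for quasar-convex acceleration in [15]. The minibatch sizes are those of [20]. Euler's identity was used algorithmically in [21], and Lemma 4 is close to the semismoothness of definable maps [22]. Theorem 1 follows the classical argument of [23].

**Synopsis:** Section II states the assumptions and Section III the method. Section IV contains the convergence results, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

**Notation:** Norms are Euclidean and $\partial$ is the limiting subdifferential. An oracle call returns one pair $(f_i(x),\nabla f_i(x))$.

## II. Preliminaries

### A. Basic Assumptions and Definitions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

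**Assumption 2.** $f$ and $g$ are bounded below.

**Assumption 3.** $A\ne0$ and $\operatorname{Im}B\cup\{c\}\subseteq\operatorname{Im}A$.

**Assumption 4.** For $u\in B(\operatorname{dom}g)$, the problem $\min\{g(y):By=u\}$ has a unique solution $H(u)$, and $H$ is Lipschitz.

**Assumption 5.** $f$ and $g$ are definable in a common o-minimal structure on the real field.

Assumptions 1–4 are those of [1]. Assumption 5 covers semialgebraic functions and the sigmoid and logistic losses. We use two facts about it [24]: first-order formulas preserve definability, and a bounded definable function on $(0,1)$ has a limit at $0$.

Eliminating $y$ gives the reduced objective
$$F=f+h,\qquad h(x)=\inf\{g(y):Ax+By=c\}.$$

**Definition 1.** A point $x$ is *critical* if $0\in\partial F(x)$. A triple $(x,y,\lambda)$ is a *KKT point* if $A^T\lambda=\nabla f(x)$, $B^T\lambda\in\partial g(y)$ and $Ax+By=c$.

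**Definition 2 (KL property).** $F$ has the KL property at $x^*$ if there are $\nu>0$ and a continuous concave $\varphi$ on $[0,\nu)$, of class $C^1$ on $(0,\nu)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'(F(x)-F(x^*))\operatorname{dist}(0,\partial F(x))\ge1$$
whenever $\|x-x^*\|<\nu$ and $0<F(x)-F(x^*)<\nu$. The *exponent* is $\theta\in[0,1)$ if $\varphi(t)$ can be taken proportional to $t^{1-\theta}$.

If $\theta\le1/2$, then for some $\mu\in(0,L]$ these points satisfy
$$\operatorname{dist}(0,\partial F(x))^2\ge2\mu\,(F(x)-F(x^*)). \tag{2}$$
We then write $\kappa=L/\mu$.

### B. Normalization and Envelopes

Let $\sigma$ be the smallest positive eigenvalue of $A^TA$, and let $\Pi$ project onto $\ker A$. Put $Q=A^TA/\sigma+\Pi$, so that $I\preceq Q\preceq(\|A\|^2/\sigma)I$. Use the variable $Q^{1/2}x$ and divide the constraint by $\sqrt\sigma$. This preserves Assumptions 1–5 with the same $L$, and divides $\mu$ by at most $\|A\|^2/\sigma$. In the new variables,
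$$A^TA\ \text{and}\ AA^T\ \text{are orthogonal projectors.} \tag{3}$$
We assume (3) from now on, and $\kappa$ refers to this normalization. Nothing changes when $A=I$.

We also use a standard fact (see, e.g., [19]). Suppose $\phi+\frac L2\|\cdot\|^2$ is proper, closed and convex, and $\eta L<1$. Then $\operatorname{prox}_{\eta\phi}$ is single-valued and Lipschitz, and $x=\operatorname{prox}_{\eta\phi}(u)$ exactly when $(u-x)/\eta\in\partial\phi(x)$. The Moreau envelope $\min_x\{\phi(x)+\|x-u\|^2/(2\eta)\}$ has gradient $(u-\operatorname{prox}_{\eta\phi}(u))/\eta$.

## III. Development of RM-ADMM

### A. Update of the Dual and Primal Variables

Given a center $u$, a gradient estimate $d$ and $\rho=1/\eta$, one *sweep* computes
$$\begin{aligned}
\lambda&=Ad,\\
y^+&=\arg\min_y\mathcal L_\rho(u,y,\lambda),\\
x^+&=u-\eta\big[d+\rho A^T(Au+By^+-c-\lambda/\rho)\big].
\end{aligned}\tag{4}$$
We write $x^+=S_\eta(u,d)$.

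The last two lines are the usual linearized ADMM steps. If they are run from any $\lambda\in\operatorname{Im}A$, then by (3) the usual dual update $\lambda-\rho(Ax^++By^+-c)$ equals $Ad$. The first line performs this update in advance.

**Lemma 1.** Under Assumptions 1–4, $h$ is proper, closed and convex, and for $x\in\operatorname{dom}h$,
$$\partial h(x)=\{-A^T\lambda:\ B^T\lambda\in\partial g(H(c-Ax))\}.$$
The sweep (4) returns $x^+=\operatorname{prox}_{\eta h}(u-\eta d)$ and $y^+=H(c-Ax^+)$, so $F(x^+)=f(x^+)+g(y^+)$. If $x$ is critical, then $(x,H(c-Ax),A\nabla f(x))$ is a KKT point.

*Proof.* See Appendix A.

### B. Gradient Model and Parameters

Let $\hat\kappa\ge1$ be an estimate of $\kappa$. The inner loop has $N$ iterations with $r$ sweeps each. There are two options.

*Option I (variance reduction).* Set
$$N=\lceil(32\hat\kappa)^{2/3}\rceil,\quad \eta=\frac1{32L\sqrt N},\quad r=1,\quad m=\lceil n^{1/3}\rceil .$$
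At inner iteration $t$ the snapshot is $\tilde x=x_{m\lfloor t/m\rfloor}$. Draw a list $I_t$ of $m^2$ independent uniform indices and set
$$\hat f_t(x)=\frac1{m^2}\sum_{i\in I_t}\big[f_i(x)-\langle\nabla f_i(\tilde x),x\rangle\big]+\langle\nabla f(\tilde x),x\rangle .$$
Thus $\nabla\hat f_t$ is the SVRG estimator.

*Option II (full batch).* Set
$$N=\lceil8\sqrt{\hat\kappa}\rceil,\quad\eta=\frac1{32L},\quad r=1+\lceil\log_{32}\sqrt N\rceil,\quad\hat f_t=f .$$

Both options satisfy
$$N\ge8,\qquad\eta L\le\frac1{32},\qquad\delta:=(\eta L)^r\le\frac1{32\sqrt N},\qquad\eta LN^2\ge\hat\kappa. \tag{5}$$

### C. Momentum Update

**Algorithm 1 (RM-ADMM).** Take $x^0\in\operatorname{dom}F$, for example the output of a sweep. All random draws are independent. For epochs $s=0,1,\dots$:

1. Toss a fair coin. On tails, set $\hat x=x^s$ and go to step 4.
2. Set $x_0=x^s$ and $p_0=0$. For $t=0,\dots,N-1$, draw an exponential variable $\xi_t$ of mean one, form $\hat f_t$, and compute
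$$\begin{aligned}
&u_t=x_t+\xi_tp_t,\\
&q_0=u_t,\qquad q_{l+1}=S_\eta(u_t,\nabla\hat f_t(q_l))\quad(0\le l<r),\\
&x_{t+1}=q_r,\qquad z_t=x_{t+1}-u_t,\qquad p_{t+1}=\tfrac N{N+1}\big(p_t+\tfrac12z_t\big).
\end{aligned}$$
3. Set $\hat x=x_N$ if $F(x_N)+\|x_N-x_0\|^2/(8\eta N^2)\le F(x_0)$. Otherwise set $\hat x=x^s$.
4. Set $x^{s+1}=S_{1/L}(\hat x,\nabla f(\hat x))$.

The output is $w^s=(x^s,\,H(c-Ax^s),\,A\nabla f(x^s))$. Its second entry is produced by the last sweep.

**Remark 1.** Besides the factorization of $A$, the method stores a fixed number of vectors. With Option I, an epoch uses $O(n+nN/m+m^2N)=O(n+(n\hat\kappa)^{2/3})$ oracle calls. With Option II it uses $O(n\sqrt{\hat\kappa}\log2\hat\kappa)$.

## IV. Convergence Analysis

Assumptions 1–4 are in force throughout. The potential energy function of the inner loop is
$$\Psi_t=\eta F(x_t)+\|p_t\|^2 .$$
The argument has three parts.

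- The decrease of $\mathbb E\Psi_t$ controls the momentum. Summation by parts then bounds the average of $\langle v_t,x_t-\bar x\rangle$ for subgradients $v_t$ and any point $\bar x$.
- Near a critical point $\bar x$, this inner product is about twice the objective gap. So an epoch removes a fixed fraction of the gap if $\|x_0-\bar x\|^2$ is at most a constant times the gap divided by $\mu$.
- The coin removes this restriction on the distance.

For the next two lemmas, fix $x_0\in\operatorname{dom}F$ and take expectations over one inner loop. Put $\zeta_t=\nabla\hat f_t(u_t)-\nabla f(u_t)$ and
$$\Delta=F(x_0)-\mathbb EF(x_N),\qquad P=\frac1N\sum_{t=1}^N\mathbb E\|p_t\|^2,\qquad Z=\sum_{t<N}\mathbb E\|z_t\|^2,$$
$$V=\eta^2\sum_{t<N}\mathbb E\|\zeta_t\|^2,\qquad W=\mathbb E\|p_N\|^2+P+Z/16 .$$

**Lemma 2 (Energy estimate).** We have $W\le\eta\Delta$ and $V\le W/256$. Moreover,
$$\max_{t\le N}\mathbb E\|x_t-x_0\|^2\le4N^2W,\qquad\frac1N\sum_{t=1}^N\mathbb EF(x_t)\ge F(x_0)-3\Delta .$$
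A complete epoch started at $x_0$ lowers $F$ by at least $\Delta/4$ in expectation.

*Proof.* See Appendix B.

The next lemma is a discrete analogue of the virial theorem of mechanics.

**Lemma 3.** There are random vectors $v_t\in\partial F(x_t)$, $1\le t\le N$, such that for every fixed $\bar x$,
$$\frac1N\sum_{t=1}^N\mathbb E\langle v_t,x_t-\bar x\rangle\le10\Delta+4\|x_0-\bar x\|\sqrt{L\Delta/\hat\kappa}.$$

*Proof.* See Appendix C.

**Theorem 1 (Pathwise convergence).** On every sample path, for all $S\ge1$,
$$\min_{1\le s\le S}\operatorname{dist}(0,\partial F(x^s))^2\le\frac{8L(F(x^0)-\inf F)}S .$$
Suppose $\{x^s\}$ has a cluster point $x^*$ at which $F$ has the KL property. Then $\{w^s\}$ has finite length and converges to a KKT point $w^*$. If the exponent is $\theta$, then:

i) for $\theta=0$, the sequence is eventually constant;

ii) for $\theta\in(0,1/2]$, it converges R-linearly;

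iii) for $\theta\in(1/2,1)$, $\|w^s-w^*\|=O(s^{-(1-\theta)/(2\theta-1)})$.

*Proof.* See Appendix D.

We now quantify case ii). Definability enters only through the following lemma.

**Lemma 4 (Approximate Euler identity).** Let Assumption 5 hold and let $x^*$ be critical. There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $x$ and all $v\in\partial F(x)$,
$$\big|\langle v,x-x^*\rangle-2(F(x)-F(x^*))\big|\le\omega(\varrho)\varrho^2,\qquad\varrho=\|x-x^*\|+\frac{\|v\|}{2L}.$$

*Proof.* See Appendix E.

Let $x^+$ be the output of one complete epoch started at $x$. For a level $\ell$, put $\pi(x,\ell)=\mathbb P(F(x^+)<\ell)$. When $\ell<F(x)$, also put
$$\Phi(x,\ell)=\mathbb E\min\Big\{1,\frac{F(x)-F(x^+)}{F(x)-\ell}\Big\}.$$

**Lemma 5 (Progress in one epoch).** Let Assumption 5 hold, let $x^*$ be critical, and let $\mu\in(0,L]$. Put $\ell=F(x^*)$ and $\vartheta=\min\{1,\hat\kappa\mu/L\}$. There are $C,R_0>0$ such that
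$$\Phi(x,\ell)\ge\frac{\vartheta}{1000}-C\sqrt{\pi(x,\ell)}$$
for every $x\in\operatorname{dom}F$ with $0<\|x-x^*\|\le R_0$ and
$$\|x-x^*\|^2\le49\,(F(x)-\ell)/\mu. \tag{6}$$

*Proof.* See Appendix F.

**Theorem 2 (Accelerated linear convergence).** Under Assumptions 1–5, the following holds almost surely. If $\{x^s\}$ has a cluster point satisfying (2), and $\kappa=L/\mu$, then
$$\limsup_{s\to\infty}\frac1s\log\|w^s-w^*\|\le-\frac1{2000}\min\Big\{1,\frac{\hat\kappa}\kappa\Big\}. \tag{7}$$
Let $T(\epsilon)$ be the number of oracle calls after which all outputs lie within $\epsilon$ of $w^*$. If $\kappa/2\le\hat\kappa\le2\kappa$ and the cheaper option is used, then
$$\limsup_{\epsilon\to0}\frac{T(\epsilon)}{\log(1/\epsilon)}\le C_0\Big(n+\min\big\{(n\kappa)^{2/3},\ n\sqrt\kappa\log2\kappa\big\}\Big), \tag{8}$$
where $C_0$ is an absolute constant.

*Proof.* See Appendix G. The limit, its objective value and $\mu$ may all be random.

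**Remark 2 (Comparison of KL hypotheses).** In [1], the KL property is imposed on a potential equal to $\mathcal L_\rho$ plus squared distances between copies of $x$. That hypothesis implies ours with the same exponent.

To see this, let $v\in\partial F(x)$. Take $y=H(c-Ax)$ and $\lambda=\lambda^*+A(\nabla f(x)-v-\nabla f(x^*))$, and set all copies equal to $x$. At this point the potential equals $F(x)$ and, by Lemma 1, has the subgradient $(v,0,\dots,0)$. The point is near the limit when $x-x^*$ and $v$ are small. When $v$ is bounded away from zero, the required inequality is immediate.

**Remark 3 (Unknown $\kappa$).** An upper bound $\kappa\le2^J$ suffices, at the price of a factor $J+1$ in (8). Let $c_j\ge n$ be the cost bound for an epoch with $\hat\kappa=2^j$, $0\le j\le J$. In step 1, select this value with probability $n/(2(J+1)c_j)$, and otherwise skip to step 4. The mean cost of an epoch is then $O(n)$. Lemma 5 holds with its first term multiplied by $n/((J+1)c_j)$, for the $j$ with $\kappa\le2^j<2\kappa$. Appendices D and G apply as before, and the strong law of large numbers gives the total cost.

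## V. Examples

We give two analytic examples and report no numerical experiments.

### A. A Singular Solution Set

Let $A=I$, $B=-I$, $c=0$, $g=0$, and
$$f(x)=\frac{x_1^2x_2^2}{x_1^2+x_2^2},\qquad f(0)=0 .$$
This function is semialgebraic, homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. With polar angle $\alpha$,
$$\|\nabla f\|^2=(\sin^22\alpha+4\cos^22\alpha)f\ge f,$$
so (2) holds at every minimizer. The minimizers form two crossing lines. Near the origin $f$ is neither convex nor $C^2$, and the solution set is not a manifold. Theorem 2 applies whichever minimizer is reached.

### B. Piecewise Quadratic Losses

Let each $f_i$ be bounded below, $C^1$ and quadratic on finitely many polyhedral pieces, as for a quadratically smoothed ramp loss. Let $g=\|\cdot\|_1$, $B=-I$, and let $A$ have full row rank. Then $F$ is continuous and piecewise linear-quadratic, so it has KL exponent $1/2$ everywhere [25]. Theorem 2 therefore applies to almost every path with a cluster point, including limits where several pieces meet.

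## VI. Conclusion and Future Work

In the setting of [1], random momentum gives an almost sure linear rate with a sublinear dependence on the condition number. The rate does not depend on the dimension or on the geometry of the critical set.

Two questions remain. One is to bound the initial phase. The other is the optimal dependence on $n$. For a strongly convex mean of nonconvex components, $n+n^{3/4}\sqrt\kappa$ is attainable [26], and we do not obtain that bound here.

## References

[1] Y. Zeng, Z. Wang, J. Bai, X. Shen, "An accelerated stochastic ADMM for nonconvex and nonsmooth finite-sum optimization," arXiv:2306.05899.

[2] F. Huang, S. Chen, Z. Lu, "Stochastic alternating direction method of multipliers with variance reduction for nonconvex optimization," arXiv:1610.02758.

[3] F. Huang, S. Chen, H. Huang, "Faster stochastic alternating direction method of multipliers for nonconvex optimization," ICML, 2019.

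[4] F. Bian, J. Liang, X. Zhang, "A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization," arXiv:2012.07401.

[5] Y. Zeng, J. Bai, S. Wang, Z. Wang, "A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization," arXiv:2403.02015.

[6] H. Lin, J. Yang, S. Chen, S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172.

[7] N. Zhang, "An inexact Riemannian proximal momentum variance-reduced method: complexity bounds and KL sequential convergence," arXiv:2608.16355.

[8] Z. Li, H. Bao, X. Zhang, P. Richtárik, "PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization," ICML, 2021.

[9] Y. Bai, Y. Liu, L. Luo, "On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition," ICML, 2024.

[10] P. Yue, C. Fang, Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," COLT, 2023.

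[11] S. Kassing, S. Weissmann, "Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality," preprint, 2024.

[12] K. Gupta, S. Wojtowytsch, "Nesterov acceleration in benignly non-convex landscapes," ICLR, 2025.

[13] O. Hinder, A. Sidford, N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," COLT, 2020.

[14] J.-K. Wang, A. Wibisono, "Continuized acceleration for quasar convex functions in non-convex optimization," ICLR, 2023.

[15] D. Martínez-Rubio, "Smooth quasar-convex optimization with constraints," preprint, 2025.

[16] C.-p. Lee, S. J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470.

[17] M. Even et al., "Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms," NeurIPS, 2021.

[18] Q. Zhang, A. Cutkosky, "Random scaling and momentum for non-smooth non-convex optimization," ICML, 2024.

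[19] D. Davis, D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim., 2019.

[20] S. Reddi, S. Sra, B. Póczos, A. Smola, "Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization," NeurIPS, 2016.

[21] D. Jacobson, W. Oksman, "An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions," J. Math. Anal. Appl., 1972.

[22] J. Bolte, A. Daniilidis, A. Lewis, "Tame functions are semismooth," Math. Program., 2009.

[23] H. Attouch, J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," Math. Program., 2009.

[24] L. van den Dries, C. Miller, "Geometric categories and o-minimal structures," Duke Math. J., 1996.

[25] G. Li, T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," Found. Comput. Math., 2018.

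[26] Z. Allen-Zhu, "Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization," ICML, 2018.

[27] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.

## Appendix A. Proof of Lemma 1

The function $G(u)=\inf\{g(y):By=u\}$ is proper and convex. Suppose $u_k\to u$ and $G(u_k)\le\alpha$. Since $H$ is Lipschitz, $H(u_k)$ converges to some $y$, with $By=u$ and $g(y)\le\alpha$. Hence $G$ is closed.

It follows that $h=G(c-A\,\cdot)$ is closed and convex, and it is proper by Assumption 3. The $y$-step minimizes $G$ plus a strongly convex quadratic and then applies $H$, so it is well defined.

Let $y=H(c-Ax)$. If $B^T\lambda\in\partial g(y)$, then every feasible $(x',y')$ satisfies
$$g(y')\ge g(y)+\langle\lambda,B(y'-y)\rangle=h(x)-\langle A^T\lambda,x'-x\rangle .$$
Thus $-A^T\lambda\in\partial h(x)$.

Conversely, $h$ is constant along $\ker A$, so every subgradient has the form $-A^T\lambda$. Take any such $\lambda$. Given $y'$, Assumption 3 provides a feasible $(x',y')$, and
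$$g(y')\ge h(x')\ge g(y)+\langle B^T\lambda,y'-y\rangle .$$
This proves the formula for $\partial h$. At a critical point, (3) allows the choice $\lambda=A\nabla f(x)$, which gives the KKT statement.

In (4), put $\lambda'=Ad-\rho(Au+By^+-c)\in\operatorname{Im}A$. Then $B^T\lambda'\in\partial g(y^+)$, so $y^+=H(By^+)$. Also $x^+=u-\eta(d-A^T\lambda')$, and $AA^T\lambda'=\lambda'$ gives $Ax^+=c-By^+$. Therefore $(u-\eta d-x^+)/\eta=-A^T\lambda'\in\partial h(x^+)$. ∎

## Appendix B. Proof of Lemma 2

The sweeps are Lipschitz maps. Hence the iterates and the subgradients they produce are bounded by a constant times $\prod_t(1+\xi_t)$. Since $F$ is bounded below and $F+\frac L2\|\cdot\|^2$ is convex, all expectations below are finite. We omit the index $t$ where possible.

*Step 1: accuracy of the sweeps.* Let $\hat F=\hat f+h$, and let $\hat M$ be its Moreau envelope with parameter $\eta$. Put
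$$z^*=\operatorname{prox}_{\eta\hat F}(u)-u=-\eta\nabla\hat M(u).$$
The map $q\mapsto S_\eta(u,\nabla\hat f(q))$ is an $\eta L$-contraction with fixed point $u+z^*$. So $\|q_l-u-z^*\|\le(\eta L)^l\|z^*\|$, and in particular $\|z^*\|\le\frac{32}{31}\|z\|$. This gives
$$\|z-z^*\|\le2\delta\|z\|,\qquad\eta L\|q_r-q_{r-1}\|\le2\delta\|z\|. \tag{9}$$
The convex function $\hat F+\|\cdot-u\|^2/(2\eta)$ has the subgradient $\nabla\hat f(q_r)-\nabla\hat f(q_{r-1})$ at $q_r$. By (9),
$$\eta\hat F(x_{t+1})+\tfrac12\|z\|^2\le\eta\hat M(u)+4\delta^2\|z\|^2. \tag{10}$$

*Step 2: the random extrapolation.* Condition on the past and on the minibatch. Integration by parts against the density $e^{-\xi}$ gives
$$\mathbb E_\xi\hat M(x_t+\xi p)=\hat M(x_t)+\mathbb E_\xi\langle\nabla\hat M(x_t+\xi p),p\rangle .$$
We have $\hat M(x_t)\le\hat F(x_t)$ and $\mathbb E\hat F(x_t)=\mathbb EF(x_t)$. Together with (9), this yields
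$$\eta\mathbb E\hat M(u)\le\mathbb E\big[\eta F(x_t)-\langle z,p\rangle+2\delta\|z\|\|p\|\big]. \tag{11}$$

*Step 3: descent of the potential.* The function $\psi=\hat f-f$ has a $2L$-Lipschitz gradient, so
$$F(x_{t+1})\le\hat F(x_{t+1})-\psi(u)+\|\zeta\|\|z\|+L\|z\|^2 .$$
Here $\mathbb E\psi(u)=0$, because $u$ and $\tilde x$ are independent of the current minibatch. Combine this with (10) and (11), using $4\delta^2+\eta L\le1/16$ and
$$2\delta\|z\|\|p\|\le\frac{\|z\|^2}{32}+\frac{\|p\|^2}{32N},\qquad\eta\|\zeta\|\|z\|\le\frac{\|z\|^2}{32}+8\eta^2\|\zeta\|^2 .$$
We obtain
$$\eta\mathbb E[F(x_{t+1})-F(x_t)]\le\mathbb E\Big[-\langle z,p\rangle-\frac38\|z\|^2+\frac{\|p\|^2}{32N}+8\eta^2\|\zeta\|^2\Big].$$
The momentum update gives $(1+2/N)\|p_{t+1}\|^2\le\|p\|^2+\langle z,p\rangle+\|z\|^2/4$. Adding the two inequalities,
$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\mathbb E\Big[-\frac2N\|p_{t+1}\|^2-\frac18\|z_t\|^2+\frac{\|p_t\|^2}{32N}+8\eta^2\|\zeta_t\|^2\Big]. \tag{12}$$

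*Step 4: the variance.* In Option II, $V=0$. In Option I, $\mathbb E\|\zeta_t\|^2\le L^2\mathbb E\|u_t-\tilde x\|^2/m^2$. The vector $u_t-\tilde x$ is a sum of at most $2m$ terms $\xi_ip_i$ and $z_i$. Each term occurs for at most $m$ values of $t$, and $\mathbb E\|\xi_ip_i\|^2=2\mathbb E\|p_i\|^2$. Since $N\ge8$,
$$V\le2(\eta L)^2(2NP+Z)\le\frac{P+Z/16}{256}\le\frac W{256}.$$

*Step 5: conclusions.* Summed over $t$, the positive terms in (12) are at most $P/32+8V\le(P+Z/16)/16$. Summing (12) therefore gives
$$\eta\Delta\ge\mathbb E\|p_N\|^2+\big(2-\tfrac1{16}\big)(P+Z/16)\ge W .$$
By Cauchy–Schwarz, $\mathbb E\|x_t-x_0\|^2\le2N(2NP+Z)\le4N^2W$.

Summing (12) from $t$ to $N-1$ gives $\eta\mathbb EF(x_N)\le\eta\mathbb EF(x_t)+\mathbb E\|p_t\|^2+W/16$. Average over $1\le t\le N$ and use $P+W/16\le2\eta\Delta$. This proves the bound on the mean objective value.

Whether or not the test in step 3 of the algorithm passes,
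$$F(x_0)-F(\hat x)\ge F(x_0)-F(x_N)-\|x_N-x_0\|^2/(8\eta N^2).$$
The right side has expectation at least $\Delta-W/(2\eta)\ge\Delta/2$. The inner loop runs with probability $1/2$, and the final proximal gradient step never increases $F$. So the expected decrease is at least $\Delta/4$. ∎

## Appendix C. Proof of Lemma 3

By Lemma 1, the last sweep of iteration $t$ gives $v_{t+1}\in\partial F(x_{t+1})$ with
$$\eta v_{t+1}=-z_t-\eta\zeta_t+\chi_t,\qquad\chi_t=\eta\big(\nabla f(q_r)-\nabla f(q_{r-1})\big). \tag{13}$$
This uses $q_{r-1}=u_t$ in Option I and $\hat f_t=f$ in Option II. By (9), $\|\chi_t\|\le2\delta\|z_t\|$.

Let $R=\|x_0-\bar x\|$ and $R'=R+2N\sqrt W$. Lemma 2 gives $\mathbb E\|x_t-\bar x\|^2\le R'^2$. We estimate the three terms of (13) separately.

Since $z_t=2(p_{t+1}-p_t)+2p_{t+1}/N$ and $p_0=0$, summation by parts gives
$$\begin{aligned}
-\sum_{t<N}\langle z_t,x_{t+1}-\bar x\rangle={}&-2\langle p_N,x_N-\bar x\rangle-\frac2N\sum_{t=1}^N\langle p_t,x_t-\bar x\rangle\\
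&+2\sum_{t<N}\langle p_t,\xi_tp_t+z_t\rangle .
\end{aligned}$$
Its expectation is at most
$$2\Big(\sqrt{\mathbb E\|p_N\|^2}+\sqrt P\Big)R'+3NP+Z\le3\sqrt WR'+3NW .$$

Next, $\mathbb E\langle\zeta_t,u_t-\bar x\rangle=0$, so
$$-\eta\sum_{t<N}\mathbb E\langle\zeta_t,x_{t+1}-\bar x\rangle=-\eta\sum_{t<N}\mathbb E\langle\zeta_t,z_t\rangle\le\sqrt{VZ}\le W/4 .$$

Finally, by (5),
$$\sum_{t<N}\mathbb E\langle\chi_t,x_{t+1}-\bar x\rangle\le2\delta\sqrt{NZ}\,R'\le\tfrac14\sqrt WR' .$$

The three bounds add up to at most $10NW+4R\sqrt W$. Divide by $\eta N$ and use $W\le\eta\Delta$ and $\eta N^2\ge\hat\kappa/L$. ∎

## Appendix D. Proof of Theorem 1

Let $D_s=F(x^s)-F(x^{s+1})$. Step 4 is a proximal gradient step of size $1/L$. It lowers $F$ by at least $\frac L2\|x^{s+1}-\hat x\|^2$ and yields a subgradient of norm at most $2L\|x^{s+1}-\hat x\|$. Together with step 3, this gives $D_s\ge0$ and
$$\operatorname{dist}(0,\partial F(x^{s+1}))^2\le8LD_s,\qquad\|x^{s+1}-x^s\|\le\Gamma\sqrt{D_s}, \tag{14}$$
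where $\Gamma=N\sqrt{8\eta}+\sqrt{2/L}$. After tails, $\Gamma$ may be replaced by $\sqrt{2/L}$. Summing the first inequality proves the first claim, and also $D_s\to0$.

Choose $v^s\in\partial F(x^s)$ with $v^s\to0$. Then
$$F(x^*)\ge F(x^s)+\langle v^s,x^*-x^s\rangle-\tfrac L2\|x^*-x^s\|^2 .$$
With lower semicontinuity and monotonicity, this shows $e_s:=F(x^s)-F(x^*)\downarrow0$. The graph of $\partial h$ is closed, so $x^*$ is critical. If some $e_s=0$, the sequence is constant from then on by (14). Assume now that all $e_s>0$.

While $x^s$ lies in the KL region, concavity of $\varphi$ and (14) give
$$D_s\le\sqrt{8LD_{s-1}}\,\big(\varphi(e_s)-\varphi(e_{s+1})\big).$$
Hence $2\sqrt{D_s}\le\sqrt{D_{s-1}}+\sqrt{8L}(\varphi(e_s)-\varphi(e_{s+1}))$. If $x^s,\dots,x^{s'}$ lie in that region, summation gives
$$\sum_{j=s}^{s'}\sqrt{D_j}\le\sqrt{D_{s-1}}+\sqrt{8L}\,\varphi(e_s). \tag{15}$$

Choose $s$ such that $e_s<\nu$ and such that $\|x^s-x^*\|$ plus $\Gamma$ times the right side of (15) is below $\nu$. By induction, all later iterates stay in the region. So $\{x^s\}$ has finite length and converges to $x^*$. Since $w^s$ is a Lipschitz function of $x^s$, it also has finite length, and its limit is a KKT point by Lemma 1.

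With exponent $\theta$, (14) gives $e_{s+1}^{2\theta}\le C(e_s-e_{s+1})$ for large $s$.

- For $\theta=0$, this contradicts $D_s\to0$, so some $e_s$ vanishes.
- For $0<\theta\le1/2$, it gives geometric decay of $e_s$.
- For $\theta>1/2$, consider $e_{s+1}^{1-2\theta}-e_s^{1-2\theta}$. It is at least $(2\theta-1)/(4C)$ if $e_{s+1}\ge e_s/2$, and at least $(2^{2\theta-1}-1)e_0^{1-2\theta}$ otherwise. Thus $e_s=O(s^{-1/(2\theta-1)})$.

By (14) and (15), $\|x^s-x^*\|=O(\sqrt{e_{s-1}}+e_s^{1-\theta})$, and the rates follow. ∎

## Appendix E. Proof of Lemma 4

Let $M$ be the Moreau envelope of $F$ with parameter $1/(2L)$. Its gradient is Lipschitz and definable, $\nabla M(x^*)=0$, and $M(x^*)=F(x^*)$.

For each $d$, the function $t\mapsto\nabla M(x^*+td)/t$ is bounded and definable. It therefore has a limit $K(d)$ as $t\downarrow0$, and $K$ is positively homogeneous. These quotients are equi-Lipschitz in $d$, so the convergence is uniform on the unit sphere. Hence $\nabla M(x^*+d)=K(d)+o(\|d\|)$. Integrating along the segment gives
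$$M(x^*+d)-M(x^*)=\tfrac12\langle K(d),d\rangle+o(\|d\|^2).$$
Consequently,
$$E(d):=\langle\nabla M(x^*+d),d\rangle-2\big(M(x^*+d)-M(x^*)\big)=o(\|d\|^2).$$
Set $\omega(\varrho)=\sup_{0<\|d\|\le\varrho}|E(d)|/\|d\|^2$ and $\omega(0)=0$. This function is bounded because $\nabla M$ is Lipschitz.

Given $v\in\partial F(x)$, put $u=x+v/(2L)$. Then $\nabla M(u)=v$ and $M(u)=F(x)+\|v\|^2/(4L)$. The terms in $\|v\|^2$ cancel, leaving
$$E(u-x^*)=\langle v,x-x^*\rangle-2(F(x)-F(x^*)).$$
Since $\|u-x^*\|\le\varrho$, the lemma follows. ∎

## Appendix F. Proof of Lemma 5

Put $x_0=x$, $R=\|x-x^*\|$ and $e=F(x)-\ell>0$. Let $\Xi=4^N\prod_{t<N}(1+\xi_t)$, where we regard the $\xi_t$ as drawn even after tails. All moments of $\Xi$ are finite and independent of $x$.

*Step 1: a crude bound.* We claim that
$$\|x_t-x^*\|\le\Xi R,\qquad\eta\|v_t\|\le\Xi R\qquad(1\le t\le N). \tag{16}$$
Let $a_t=\max_{i\le t}\max\{\|x_i-x^*\|,\|p_i\|\}$ and $a=(1+\xi_t)a_t$, so that $\|u_t-x^*\|\le a$. We have $x^*=S_\eta(x^*,\nabla f(x^*))$ and
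$$\|\nabla\hat f_t(q)-\nabla f(x^*)\|\le L\|q-x^*\|+2La .$$
Nonexpansiveness of the proximal map gives $\|q_l-x^*\|\le2a$ by induction on $l$. Thus $\|z_t\|\le3a$ and $\|p_{t+1}\|\le3a$. Also $\|\zeta_t\|\le4La$, so (13) gives $\eta\|v_{t+1}\|\le4a$. Since $a_0=R$, (16) follows.

*Step 2: the expected decrease.* Apply Lemma 4 at each pair $(x_t,v_t)$. With $C_1=1+1/(2\eta L)$, (16) bounds the expected error by
$$C_1^2R^2\,\mathbb E[\Xi^2\omega(C_1\Xi R)].$$
By dominated convergence this is $o(R^2)$ as $R\to0$. Lemmas 2 and 3, with $\bar x=x^*$, now give
$$2(e-3\Delta)-o(R^2)\le10\Delta+4R\sqrt{L\Delta/\hat\kappa}.$$
Divide by $2e$ and use (6):
$$1\le8\,\frac\Delta e+14\sqrt{\frac{\Delta}{\vartheta e}}+o(1).$$
Since $8/250+14/\sqrt{250}<0.92$, there is $R_0>0$ such that $\Delta\ge\vartheta e/250$ whenever $R\le R_0$. By Lemma 2, the decrease $D=F(x)-F(x^+)$ satisfies $\mathbb ED\ge\vartheta e/1000$.

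*Step 3: truncation.* The map in step 4 of the algorithm is 2-Lipschitz and fixes $x^*$, so $\|x^+-x^*\|\le2\Xi R$. The convex function $F+\frac L2\|\cdot-x^*\|^2$ is minimized at $x^*$. Hence
$$(D-e)_+=(\ell-F(x^+))_+\le2L\Xi^2R^2\,\mathbf 1\{F(x^+)<\ell\}.$$
By Cauchy–Schwarz and (6), $\mathbb E(D-e)_+\le Ce\sqrt{\pi(x,\ell)}$ with $C=98(L/\mu)\sqrt{\mathbb E\Xi^4}$. The identity $\min\{D,e\}=D-(D-e)_+$ completes the proof. ∎

## Appendix G. Proof of Theorem 2

*Step 1: there are countably many limiting values.* Let $\mathcal V$ be the set of values of $F$ at critical points with the KL property. For such a point $x^*$, choose a ball $U\ni x^*$ with rational center and radius, and a rational $\beta>F(x^*)$, such that the KL inequality holds on $U\cap\{F(x^*)<F<\beta\}$. This set contains no critical point. So $F(x^*)$ is the largest value below $\beta$ attained at a critical point in $U$. It is determined by $(U,\beta)$, and $\mathcal V$ is countable.

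*Step 2: three almost sure properties.* Let $\mathcal F_s$ be the history before epoch $s$. We use Lévy's conditional Borel–Cantelli lemma [27]: for any filtration $(\mathcal G_j)$ and events $E_j\in\mathcal G_{j+1}$, almost surely infinitely many $E_j$ occur if and only if $\sum_j\mathbb P(E_j\mid\mathcal G_j)=\infty$.

Fix $\ell\in\mathcal V$, a rational $\tau>0$ and an integer $k\ge1$. Define
$$\mathcal B_s=\{F(x^s)>\ell,\ \Phi(x^s,\ell)<\tau\}\in\mathcal F_s .$$
Let $\mathcal C_s$ be the event that the coins of epochs $s,\dots,s+k-1$ all show tails. Put $Y_s=\min\{1,D_s/(F(x^s)-\ell)\}$ if $F(x^s)>\ell$, and $Y_s=0$ otherwise. The following hold almost surely.

**(a)** If $F(x^s)\ge\ell$ for all $s$, then $\pi(x^s,\ell)\to0$. This is Lévy's lemma for the events $\{F(x^{s+1})<\ell\}$.

**(b)** If $\mathcal B_s$ occurs infinitely often, so does $\mathcal B_s\cap\mathcal C_s$. Indeed, this event belongs to $\mathcal F_{s+k}$ and has conditional probability $2^{-k}\mathbf 1_{\mathcal B_s}$ given $\mathcal F_s$. Apply Lévy's lemma along each residue class modulo $k$.

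**(c)** $S^{-1}\sum_{s<S}(Y_s-\mathbb E[Y_s\mid\mathcal F_s])\to0$, by the strong law for bounded martingale differences.

Discard the countably many exceptional null sets. Fix a remaining path with a cluster point $x^*$ satisfying (2). By Theorem 1, $x^s\to x^*$ and $\ell=F(x^*)\in\mathcal V$. If some $e_s=F(x^s)-\ell$ vanishes, the path is eventually constant and there is nothing to prove. Assume that all $e_s>0$.

*Step 3: a run of tails forces the limit to be close.* For large $s$, (2) and (14) give $e_s=e_{s+1}+D_s\le(4\kappa+1)D_s\le5\kappa D_s$. Therefore
$$e_{s+1}\le\Big(1-\frac1{5\kappa}\Big)e_s,\qquad\sqrt{D_s}\le\sqrt{5\kappa}\,\frac{D_s}{\sqrt{e_s}}\le2\sqrt{5\kappa}\,\big(\sqrt{e_s}-\sqrt{e_{s+1}}\big).$$
By (14),
$$\|x^s-x^*\|\le2\Gamma\sqrt{5\kappa e_s}. \tag{17}$$
On $\mathcal C_s$, the first $k$ steps satisfy (14) with $\sqrt{2/L}$ in place of $\Gamma$. Applying (17) at index $s+k$ to the remaining distance gives
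$$\|x^s-x^*\|\le\sqrt{40e_s/\mu}+2\Gamma\sqrt{5\kappa e_s}\,\Big(1-\frac1{5\kappa}\Big)^{k/2}.$$
Since $\sqrt{40}<7$, we can fix $k$, independent of $s$, that makes the right side at most $7\sqrt{e_s/\mu}$. Thus $x^s$ satisfies (6) at every sufficiently large $s$ for which $\mathcal C_s$ occurs.

*Step 4: slow states occur only finitely often.* Take a rational $\tau\in(0,\vartheta/1000)$, and suppose that $\mathcal B_s$ occurs infinitely often. By (b) and Step 3, infinitely many $x^s$ satisfy both (6) and $\Phi(x^s,\ell)<\tau$.

Lemma 5 is a statement about the deterministic functions $\Phi$ and $\pi$, valid for every critical point. It therefore applies to the pairs $(x^s,x^*)$ on the fixed path, even though $x^*$ depends on future draws. Along these indices, Lemma 5 and (a) give
$$\Phi(x^s,\ell)\ge\vartheta/1000-o(1),$$
a contradiction. Hence $\liminf_s\Phi(x^s,\ell)\ge\vartheta/1000$.

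*Step 5: the rate.* On the fixed path, $\mathbb E[Y_s\mid\mathcal F_s]=\Phi(x^s,\ell)$ and $Y_s=D_s/e_s$. So $e_{s+1}=(1-Y_s)e_s\le\exp(-Y_s)e_s$. By (c) and Step 4,
$$\limsup_{S\to\infty}\frac1S\log e_S\le-\frac\vartheta{1000}.$$
Inequality (17) and the Lipschitz dependence of $w^s$ on $x^s$ give (7).

Accuracy $\epsilon$ is therefore reached, and kept, after at most $(2000/\vartheta+o(1))\log(1/\epsilon)$ epochs. Multiplying by the cost of an epoch in Remark 1 gives (8). ∎
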